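# Minimax Cost-Sensitive Online Multiple Kernel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In an imbalanced data stream, a missed positive may cost ρ times as much as a false alarm. Sahoo, Zhao and Hoi (2016) bounded the resulting cost for an online learner with m kernels. Their bound grows with the length of the stream, needs step sizes chosen in hindsight, and competes with one kernel at a time. This paper determines the optimal bound. Suppose that a predictor of norm at most B, built from at most s kernels, has weighted hinge loss at most L. We show that the minimax weighted number of mistakes is L + Θ(Ψ) for deterministic learners and L/2 + Θ(Ψ) for randomized ones, with Ψ explicit. The constants are universal over all ρ ≥ 1, m, s, L and B ≥ 4. One algorithm attains the bound knowing only ρ and the kernels. On separable streams, selecting a kernel costs ρ ln m / ln(1+ρ), rather than the ρ ln m given by standard aggregation. This saving fades as more kernels are combined, up to a threshold of order B² ln(1+ρ) kernels.

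**Keywords:** Cost-Sensitive Learning; Online Learning; Multiple Kernel Learning; Minimax Mistake Bounds

## 1. Introduction

Online anomaly detection calls for nonlinear classifiers that treat the two kinds of error differently. The CSOMKC scheme of Sahoo et al. (2016) trains one cost-sensitive predictor per kernel and combines them by exponentiated gradient. Let W be ρ times the number of missed positives plus the number of false alarms. Their theorems on the metrics *sum* and *cost* both rest on the stated bound

$$W\le \min_{i\le m}\min_{f\in\mathcal H_i}\Big\{L_\rho(f)+\|f\|\sqrt{\rho^2n_p+n_n}\Big\}+R\sqrt{\tfrac12T\ln m}.\tag{1}$$

Here $L_\rho$ is the weighted hinge loss, $n_p$ and $n_n$ count margin violations in the two classes, T is the number of rounds, and R bounds the predictions. The proof treats the gradients as bounded by R, although they can reach ρR, so the last term needs a further factor of order ρ.

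Four issues remain: (i) the bound grows with T even on separable streams; (ii) its tuning uses the future; (iii) it does not compete with the best predictor for a *combination* of kernels, which is the objective of multiple kernel learning; and (iv) no lower bound shows how ρ and m should interact.

We settle all four in the minimax sense. Theorem 1 gives the upper bound, Theorem 2 translates it to *sum* and *cost*, and Theorem 3 gives the matching lower bound. As an example, suppose that a single kernel contains a predictor of norm B with zero hinge loss. Then a learner with the running time of CSOMKC achieves

$$W\le 5\rho B^2+\frac{4\rho\ln m}{\ln(1+\rho)},\tag{2}$$

and for B ≥ 4 no learner improves on this by more than a constant factor.

The algorithm trains its kernel predictors with a deliberately *reduced* cost ratio and compensates by *amplifying* their combined vote. The lower bound hides rare positives among many negatives, using codes and discrepancy theory to control both the norm and the sparsity of the comparator.

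## 2. Related Work

The first relevant area is cost-sensitive online learning. Wang et al. (2014) analyzed gradient descent for *sum* and *cost*, and Zhao et al. (2018) added second-order information. Both use a single feature space. Helmbold et al. (2000) studied optimal trade-offs between the two kinds of mistakes for binary concept classes. Related trade-offs arise in apple tasting (Chase and Mehalel, 2024). That a biased vote saves a logarithmic factor when one of m *fixed* classifiers is perfect belongs to this line of work. Our question is how much of the saving survives when the classifiers must be learned, may be combined, and are imperfect.

The second area is online learning with multiple kernels. Hoi et al. (2013) combine kernel Perceptrons by Hedge, Foster et al. (2017) adapt to an unknown kernel and norm, and Li and Liao (2024) give data-dependent bounds under memory constraints. Group-norm versions of the p-norm algorithm (Gentile, 2003) compete with kernel combinations (Jie et al., 2010; Kakade et al., 2012). Sakaue (2026) obtains optimal small-loss bounds for general convex losses, but on Euclidean balls these depend on the dimension.

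Applying standard small-loss techniques to losses of scale ρ leads to bounds of the form

$$L+O\big(\sqrt{\rho LK}+\rho K\big),\tag{3}$$

with $K=B^2+\ln m$ for one kernel and $K=B^2\ln(em)$ for combinations. We treat (3) as the benchmark and claim no novelty for it. Our bound is never of larger order, and it can be smaller by a factor of order ln m. We know of no earlier matching bounds in ρ, m, s, B and L together.

## 3. AMKC: Amplified Multiple Kernel Classification

### 3.1. Problem Setting

In round t the learner receives $x_t\in\mathbb R^d$, predicts, and then sees $y_t\in\{-1,+1\}$. Let $T_p,T_n$ be the class sizes and $M_p,M_n$ the numbers of mistakes on each class. The two metrics are

$$\mathit{sum}=1-\alpha\frac{M_p}{T_p}-(1-\alpha)\frac{M_n}{T_n},\qquad \mathit{cost}=cM_p+(1-c)M_n,$$

with $\alpha,c\in(0,1)$. Each is an affine function of $W=\rho M_p+M_n$ for a suitable ρ. We assume ρ ≥ 1, exchanging the classes if necessary. Put $\rho_t=\rho$ on positives, $\rho_t=1$ on negatives, and $\Lambda=\ln(1+\rho)$.

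Our learners output $p_t\in[0,1]$. Define

$$P=\sum_{y_t=+1}(1-p_t),\qquad N=\sum_{y_t=-1}p_t,\qquad H=2(\rho P+N).$$

Thus H is the weighted hinge loss of the scores $2p_t-1$. Predicting +1 exactly when $p_t\ge1/2$ gives $W\le H$. Predicting +1 with probability $p_t$ gives $\mathbb EW=H/2$.

### 3.2. Cost-Sensitive Multiple Kernel Comparators

Let $\kappa_1,\dots,\kappa_m$ be positive semidefinite kernels with $\kappa_i(x,x)\le1$ and Hilbert spaces $\mathcal H_i$. For B ≥ 1 and $s\in[m]=\{1,\dots,m\}$, define

$$\mathcal F(B,s)=\Big\{\sum_i f_i:\ f_i\in\mathcal H_i,\ \sum_i\|f_i\|\le B,\ \text{at most } s \text{ of the } f_i \text{ are nonzero}\Big\}.$$

This is the union of the radius-B balls of the kernels $\sum_i\theta_i\kappa_i$, over s-sparse θ in the simplex (Micchelli and Pontil, 2005). The case s = 1 is the comparator class of (1), and s = m is full multiple kernel learning. The loss of a comparator is

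$$L_\rho(f)=\sum_t\rho_t\max\{0,1-y_tf(x_t)\}.$$

To state the rate, let $h(k)=k\ln(em/k)$ and, for λ ≥ 0,

$$k_\lambda=\min\{s,(1+\lambda)B^2\},\qquad U_\lambda=B^2+\frac{h(k_\lambda)}{1+\lambda}.$$

Then define

$$\psi_\lambda=(e^\lambda-1)L+\rho\Big(1+\frac1\lambda\Big)U_\lambda,\qquad \Psi=\min_{0<\lambda\le\Lambda}\psi_\lambda.\tag{4}$$

On (0,m], h increases and h(k)/k decreases. Hence $U_\lambda$ is nonincreasing in λ, while $(1+\lambda)U_\lambda$ is nondecreasing. All constants hidden in O, Ω and Θ are universal.

### 3.3. AMKC Algorithms

We first fix $\lambda\in(0,\Lambda]$ and set

$$\varepsilon=\frac{\lambda}{1+\lambda},\qquad \mu=\frac\lambda2,\qquad \tau=\frac{e^\lambda}{\rho}\le2.$$

Let $\gamma_t=1$ on positives and $\gamma_t=\tau$ on negatives. These weights correspond to the reduced cost ratio $\rho e^{-\lambda}$.

#### 3.3.1. Online kernel classification with reduced costs

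A base learner J is given by a list $(i_1,\dots,i_n)$ of kernel indices, with repetitions allowed, and an integer $1\le k\le n$. Set

$$q=2+2\ln\frac nk,\qquad \eta=\frac{\varepsilon}{(q-1)n^{2/q}}.$$

Its state is $\xi\in\prod_j\mathcal H_{i_j}$, initially zero, with norm $\|\xi\|_q=(\sum_j\|\xi_j\|^q)^{1/q}$. It computes

$$g_t=\sum_j\big(\|\xi_j\|/\|\xi\|_q\big)^{q-2}\,\xi_j(x_t),$$

with $g_t=0$ if ξ = 0. Its output $p_{J,t}$ is $(1+g_t)/2$ clipped to [0,1]. If $y_tg_t<1$, it adds $\eta\gamma_ty_t\kappa_{i_j}(x_t,\cdot)$ to every $\xi_j$. This is the group p-norm algorithm, and for n = 1 it is kernel gradient descent.

#### 3.3.2. Amplified multi-kernel combination

For each $k\in[m]$ we use two families of base learners with parameter k:

- $\mathcal S_k$ has one learner for each multiset of 2k−1 indices.
- $\mathcal D_k$ has one learner for each multiset of k indices, appended to the list $(1,\dots,m)$.

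The prior π spreads mass $2^{-k-1}$ uniformly over each of these families. Its total mass is less than 1. Each family has at most $\binom{m+2k}{2k}\le(3em/2k)^{2k}$ members. Since $h(k)\ge k$, its members satisfy

$$\ln(1/\pi_J)\le5h(k).\tag{5}$$

> **Algorithm 1: AMKC(ρ, λ)**
>
> Initialize $w_J=\pi_J$. For t = 1, 2, …:
> 1. Receive $x_t$ and compute $\bar p_t=\sum_Jw_Jp_{J,t}/\sum_Jw_J$.
> 2. Output $p_t=\min\{1,e^{\mu}\bar p_t\}$ and receive $y_t$.
> 3. Multiply $w_J$ by $e^{-\mu(1-p_{J,t})}$ if $y_t=+1$, and by $e^{-\mu\tau p_{J,t}}$ otherwise.
> 4. Update every base learner.

#### 3.3.3. Removing the parameter

Large values of λ are handled by a learner $A_*$. For every integer j ≥ 0 with $\lambda_j:=2^j\ln2\le\Lambda$, it runs AMKC$(\rho^{(j)},\lambda_j/2)$, where $\rho^{(j)}=2^{-j}\rho$. These parameters are admissible. Indeed, $\rho\ge2^{2^j}-1\ge2^j$ gives $\rho^{(j)}\ge1$, and $2^j\le e^{\lambda_j/2}$ gives $1+\rho^{(j)}\ge2^{-j}e^{\lambda_j}\ge e^{\lambda_j/2}$.

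Write $P_j,N_j$ for the running totals of copy j, and $P_*,N_*$ for those of $A_*$. Copy j is *active* in a round if $N_j\le\rho^{(j)}P_*$ at the start of that round. The learner $A_*$ outputs the largest prediction of an active copy, or 0 if none is active.

Small values of λ are handled by the doubling trick (Cesa-Bianchi et al., 1997) and Hedge (Freund and Schapire, 1997). Call $P+N/\rho$ the *normalized loss*. Its increments lie in [0,1] and are affine in the prediction.

> **Algorithm 2: Parameter-free AMKC**
>
> Run $A_*$ throughout. For epochs r = 0, 1, …:
> 1. Start fresh copies of AMKC$(\rho,2^{i-r-1})$ for $0\le i\le r$, with priors $2^{-i-2}$. Give $A_*$ prior 1/2.
> 2. Output the Hedge average of these learners, using rate $2^{-r}$ on their normalized losses within the epoch.
> 3. End the epoch once the normalized loss of the outputs within it reaches $4^r$.

### 3.4. Theoretical Analysis

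We analyze the base learners and the combination rule separately.

**Lemma 1.** *Let J have list $(i_1,\dots,i_n)$ and parameter k. Let $f=\sum_jv_j$ with $v_j\in\mathcal H_{i_j}$, $\sum_j\|v_j\|\le B$ and $\max_j\|v_j\|\le B/k$. Then*

$$2(P_J+\tau N_J)\le(1+\varepsilon)e^\lambda\frac{L_\rho(f)}\rho+\frac{2\Gamma B^2}{\varepsilon},$$

*where $\Gamma=(q-1)(n/k)^{2/q}\le e\,(1+2\ln(n/k))$.*

**Proof.** We first recall why $\frac12\|\cdot\|_q^2$ is (q−1)-smooth. By Hölder's inequality, the second derivative of $F=\sum_j\|\xi_j\|^q$ in direction ζ is at most

$$q(q-1)\sum_j\|\xi_j\|^{q-2}\|\zeta_j\|^2\le q(q-1)F^{1-2/q}\|\zeta\|_q^2.$$

Since $F\mapsto F^{2/q}$ is concave, the continuously differentiable function $\frac12F^{2/q}$ has second derivative at most $(q-1)\|\zeta\|_q^2$ away from zero.

Let I be the set of update rounds. As $\gamma_t\le2$, a round $t\in I$ increases $\frac12\|\xi\|_q^2$ by at most

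$$\eta\gamma_ty_tg_t+\tfrac12(q-1)n^{2/q}\eta^2\gamma_t^2\le\eta\gamma_t(y_tg_t+\varepsilon).$$

For the dual exponent q′, the hypotheses give $\|v\|_{q'}^{q'}\le B(B/k)^{q'-1}$, so $\|v\|_{q'}\le Bk^{-1/q}$. Apply the Fenchel–Young inequality to $(1+\varepsilon)v$ and the final state. Since ε ≤ 1,

$$\tfrac12\|\xi\|_q^2\ge(1+\varepsilon)\eta\sum_{t\in I}\gamma_ty_tf(x_t)-2B^2k^{-2/q}.$$

Comparing the two estimates and dividing by η yields

$$\sum_{t\in I}\gamma_t(1-y_tg_t)\le(1+\varepsilon)\sum_{t\in I}\gamma_t(1-y_tf(x_t))+\frac{2\Gamma B^2}\varepsilon.$$

Clipping does not increase hinge loss, so the left side is at least $2(P_J+\tau N_J)$. On the right, take positive parts and use $\gamma_t\le e^\lambda\rho_t/\rho$. ∎

**Lemma 2.** *For every J, Algorithm 1 satisfies $P+N/\rho\le P_J+\tau N_J+\ln(1/\pi_J)/\mu$.*

**Proof.** Let Z and Z′ be the total weight before and after a round. On a positive, convexity gives $Z'/Z\le e^{-\mu}+(1-e^{-\mu})\bar p_t$. If $p_t<1$, then $\bar p_t=e^{-\mu}p_t$, and so

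$$Z'/Z\le e^{-\mu}(1+\mu p_t)\le e^{-\mu(1-p_t)}.$$

The final bound also holds when $p_t=1$, because weights never increase.

On a negative, $Z'/Z\le1-(1-e^{-\mu\tau})\bar p_t$. From $1-e^{-x}\ge xe^{-x/2}$ and τ ≤ 2 we get

$$1-e^{-\mu\tau}\ge\mu\tau e^{-\mu}=\mu e^\mu/\rho.$$

Hence $Z'/Z\le e^{-\mu p_t/\rho}$.

The final total weight is therefore at most $e^{-\mu(P+N/\rho)}$. It is also at least $\pi_Je^{-\mu(P_J+\tau N_J)}$. ∎

**Lemma 3.** *If $f\in\mathcal F(B,s)$ and $L_\rho(f)\le L$, then Algorithm 1 satisfies*

$$H\le L+2(e^\lambda-1)L+54\rho(1+1/\lambda)U_\lambda.$$

**Proof.** We have $\varepsilon\le1-e^{-\lambda}$, so $(1+\varepsilon)e^\lambda\le1+2(e^\lambda-1)$. For any J to which Lemma 1 applies, Lemmas 1 and 2 give

$$H\le L+2(e^\lambda-1)L+\frac\rho\lambda\Big[2(1+\lambda)\Gamma B^2+4\ln\frac1{\pi_J}\Big].\tag{6}$$

Suppose that $s\le(1+\lambda)B^2$. Take k = s and split each nonzero $f_i$ into $\lceil k\|f_i\|/B\rceil$ equal pieces. There are at most 2k−1 pieces, each of norm at most B/k. After padding with zeros, Lemma 1 applies to some $J\in\mathcal S_k$, with Γ ≤ 7. By (5), the bracket is at most $14(1+\lambda)B^2+20h(k_\lambda)$.

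Otherwise $k_\lambda=(1+\lambda)B^2$. Take $k=\lceil k_\lambda\rceil\le s$ and split each $f_i$ into $1+\lfloor k\|f_i\|/B\rfloor$ equal pieces. After padding, Lemma 1 applies to some $J\in\mathcal D_k$. Here n ≤ 2m, so $\Gamma\le7\ln(em/k_\lambda)$. Also $h(k)\le2h(k_\lambda)$. The bracket is at most $14h(k_\lambda)+40h(k_\lambda)$.

In both cases the bracket is at most $54(1+\lambda)U_\lambda$. ∎

If only $\mathcal S_1$ is used, with the uniform prior, then Γ = 1 and $\pi_J=1/m$. Taking λ = Λ and L = 0 in (6) proves (2). We now turn to the general bound.

**Theorem 1.** *There is a universal constant C with the following property. For every stream, every B ≥ 1, $s\in[m]$ and L ≥ 0, if some $f\in\mathcal F(B,s)$ has $L_\rho(f)\le L$, then Algorithm 2 satisfies*

$$H\le L+C\Psi.$$

*Thus thresholding gives $W\le L+C\Psi$, and randomizing gives $\mathbb EW\le(L+C\Psi)/2$.*

**Proof.** We show that $H\le L+O(\psi_\lambda)$ for every $\lambda\in(0,\Lambda]$.

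Let $\ell=H/(2\rho)$, and let $\ell_r\le2\cdot4^r$ be the part incurred in epoch r. Consider a learner with prior π and normalized loss $\ell'_r$ in that epoch. The Hedge bound at rate β is $(1-e^{-\beta})\ell_r\le\beta\ell_r'+\ln(1/\pi)$. With $\beta=2^{-r}$ and $1-e^{-\beta}\ge\beta-\beta^2/2$, it gives

$$\ell_r\le\ell_r'+2^r\big(1+\ln(1/\pi)\big).\tag{7}$$

Every epoch except the last is complete, so $\sum_r2^r\le4\sqrt\ell+1$.

*Case λ ≥ ln 2.* We first bound the loss of $A_*$. Up to the end of its last active round, copy j accumulates at most $\rho^{(j)}P_*+1$ on negatives. Since $\rho^{(j)}\ge1$,

$$N_*\le\sum_j(\rho^{(j)}P_*+1)\le2\rho(P_*+1).$$

At the start of the last round in which j is inactive, if there is one, we have $P_*<N_j/\rho^{(j)}$. After that round, $A_*$ predicts at least as much as copy j. Hence, for every j,

$$P_*\le P_j+N_j/\rho^{(j)}+1.$$

Choose j with $\lambda/2<\lambda_j\le\lambda$. Apply Lemma 3 to copy j, using $L_{\rho^{(j)}}(f)\le L$ and the monotonicity of $(1+\lambda)U_\lambda$. This gives

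$$P_j+\frac{N_j}{\rho^{(j)}}\le\frac{2^je^{\lambda_j/2}L}{\rho}+108\Big(1+\frac1\lambda\Big)U_\lambda\le\frac{108\,\psi_\lambda}\rho,$$

because $2^je^{\lambda_j/2}\le e^\lambda\le2(e^\lambda-1)$. As $\psi_\lambda\ge\rho$, the normalized loss of $A_*$ is at most $3P_*+2=O(\psi_\lambda/\rho)$. Summing (7) against $A_*$ gives $\ell\le O(\psi_\lambda/\rho)+8\sqrt\ell+2$. Therefore $H=O(\psi_\lambda)$.

*Case λ < ln 2.* Choose i ≥ 0 with $\sqrt{U_0}\le2^i<2\sqrt{U_0}$. Let $2\rho a_r$ be the weighted hinge loss of f in epoch r. We claim that

$$\ell_r-a_r\le O(2^{r+i}).$$

This is immediate if r < i or $a_r\ge2\cdot4^r$. Otherwise, apply Lemma 3 and (7) to the copy with parameter $\lambda'=2^{i-r-1}\le1/2$. They bound the difference by

$$O\big(\lambda'4^r+U_0/\lambda'+2^r(i+1)\big)=O(2^{r+i}).$$

Summing over epochs gives $\ell\le L/(2\rho)+O(\sqrt{U_0}\,(\sqrt\ell+1))$. Solving for ℓ yields

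$$H\le L+O\big(\sqrt{\rho LU_0}+\rho U_0\big).$$

Finally, $\psi_\lambda\ge\lambda L+\rho U_0/\lambda\ge\max\{2\sqrt{\rho LU_0},\,\rho U_0\}$. ∎

The two metrics follow directly.

**Theorem 2.** *Under the assumptions of Theorem 1, the thresholded predictions satisfy*

$$\mathit{sum}\ge1-\frac{1-\alpha}{T_n}(L+C\Psi)\quad\text{for }\rho=\frac{\alpha T_n}{(1-\alpha)T_p},$$

$$\mathit{cost}\le(1-c)(L+C\Psi)\quad\text{for }\rho=\frac c{1-c}.$$

**Proof.** For these values of ρ, $\mathit{sum}=1-(1-\alpha)W/T_n$ and $\mathit{cost}=(1-c)W$, respectively. ∎

As in Sahoo et al. (2016), the guarantee for *sum* requires the class ratio in advance.

**Time Complexity.** For s = 1, the family $\mathcal S_1$ suffices. Algorithm 1 then runs m kernel gradient learners with O(m) extra operations per round, like CSOMKC without a budget. Keeping the families with $k\le s_0$ preserves all guarantees for $s\le s_0$ and uses $m^{O(s_0)}$ base learners. The unrestricted version is exponential in m. Algorithm 2 runs $O(\log(2T)+\log\log(2+\rho))$ copies of Algorithm 1 at a time.

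## 4. Optimality

Let V be the minimax value of W for deterministic learners. The worst case is taken over pools of m kernels, which the learner knows, and over streams with $L_\rho(f)\le L$ for some $f\in\mathcal F(B,s)$. Throughout this section B ≥ 4.

### 4.1. Kernels

We specify kernels by feature maps of norm at most 1. The instances used are identified with distinct points of $\mathbb R^d$. All maps vanish elsewhere, including at a reserved *null instance*, and unused kernels are zero. A *scalar feature* φ with values in [−1,1] defines the kernel φ(x)φ(x′), in which aφ has norm at most |a|.

We use the following consequence of Spencer (1985) and Lovász et al. (1986).

**Rounding theorem.** *There is a universal integer $K_0$ such that, for $b\le n$, $A\in[-1,1]^{b\times n}$ and $w\in[0,1]^n$, some $w'\in\{0,1\}^n$ has $\|A(w-w')\|_\infty\le K_0\sqrt n$.*

The next lemma combines this with an embedding in the style of Kashin (1977). Discrepancy methods were applied to sparse voting classifiers by Grønlund et al. (2019).

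**Lemma 4.** *There is a universal integer $Q_0\ge2$ such that, for all positive integers b, D, v, there are $64bDQ_0^v$ scalar features on $[bv]\times[-1,1]^D$ with the following property. For all $Y_1,\dots,Y_{bv}\in[-1,1]^D$, some $f\in\mathcal F(4\sqrt b,64bD)$ has the form*

$$f(a,x)=\langle\tilde Y_a,x\rangle/D,\qquad\|\tilde Y_a-Y_a\|_\infty\le1/16.$$

**Proof.** Let n = 64b, and let A be a uniformly random b×n sign matrix with columns $A_g$. For unit z, Khintchine's inequality gives $\mathbb E|\langle A_g,z\rangle|\ge1/2$. Symmetrization and contraction (Ledoux and Talagrand, 1991), with independent signs $\sigma_g$, give

$$\mathbb E\sup_{\|z\|_2=1}\sum_g\big(\mathbb E|\langle A_g,z\rangle|-|\langle A_g,z\rangle|\big)\le2\,\mathbb E\Big\|\sum_g\sigma_gA_g\Big\|_2\le2\sqrt{nb}=\frac n4.$$

We may therefore fix A with $\|A^\top z\|_1\ge16b\|z\|_2$ for all z. The left side is the support function of $A[-1,1]^n$. So this set contains the ball of radius 16b, and hence the cube $16\sqrt b\,[-1,1]^b$.

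Let G be the grid of spacing $1/(8K_0)$ in [−1,1], and let $Q_0=|G|$. Rounding within a grid cell changes Aw by at most $K_0\sqrt n/(8K_0)=\sqrt b$ in each coordinate. Thus every $y\in[-1,1]^b$ has some $w\in G^n$ with

$$\big\|Aw/(16\sqrt b)-y\big\|_\infty\le1/16.\tag{8}$$

Write $a=(i,l)\in[b]\times[v]$. For each $(g,r,\omega)\in[n]\times[D]\times G^v$, define the feature $((i,l),x)\mapsto A_{ig}\,\omega_l\,x_r$. Given Y, choose $w^{l,r}$ by (8) for the vector $(Y_{(i,l),r})_{i\le b}$. For each (g,r), select the feature with $\omega=(w_g^{l,r})_{l\le v}$ and give it coefficient $1/(16\sqrt bD)$. These nD coefficients sum to $4\sqrt b$, and the resulting function has the required form. ∎

We need two kinds of structure.

- A pool has u *needle sites of width M* if there are instances $x_{a,j}$, for $a\in[u]$ and $0\le j\le M$, with the following property. For all $j_1,\dots,j_u$, some $f\in\mathcal F(B,s)$ has $f(x_{a,j_a})\in[1,3]$ for all a, and $f(x_{a,j})\le-1$ whenever $j\ne j_a$.
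- A pool has u *planar sites* if there are instances (a,x), for $a\in[u]$ and unit $x\in\mathbb R^2$, with the following property. For all nonzero $S_1,\dots,S_u\in\mathbb R^2$, some $f\in\mathcal F(B,s)$ has $f(a,x)=\langle z_a,x\rangle$, where $\|z_a\|\le1$ and $\langle z_a,S_a\rangle\ge\|S_a\|/4$.

In both cases, sites can be discarded freely.

**Lemma 5.** *For every λ ≥ 0, some pool of m kernels has u needle sites of width $M=\lceil8e^\lambda\rceil$, where u ≥ 2 and $u=\Omega(U_\lambda)$.*

**Proof.** Put ν = 1+λ and $k=k_\lambda$. Then $M+1\le e^{3\nu}$ and $k/\nu\le B^2$. We give three constructions.

*(a) One kernel.* Let $u=\lfloor(B-1)^2/4\rfloor\ge\max\{2,B^2/16\}$ and $\beta=1/(1+2\sqrt u)$. Using orthonormal vectors, map $x_{a,j}$ to $\sqrt\beta\,e_0+\sqrt{1-\beta}\,e_{a,j}$. The vector

$$-\frac{e_0}{\sqrt\beta}+\frac2{\sqrt{1-\beta}}\sum_ae_{a,j_a}$$

takes the values ±1 as required. Its norm is $1+2\sqrt u\le B$.

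*(b) The case k ≤ 4096ν.* Let $n=\lfloor\min\{k,\nu\}\rfloor\ge k/8192$ and $Q=\lceil e^{12\nu/n}\rceil$. The fraction of $[Q]^n$ that agrees with a given word in more than n/2 positions is at most

$$2^nQ^{-n/2}\le Q^{-n/4}\le e^{-3\nu}.$$

Greedy selection therefore yields words $z^0,\dots,z^M$ that pairwise agree in at most n/2 positions.

Let $u=\lfloor\ln(m/n)/\ln Q\rfloor$. For each $(g,\omega)\in[n]\times[Q]^u$, define a feature whose value at $x_{a,j}$ is 1/3 if $\omega_a=z^j_g$ and −1 otherwise. There are at most m features. For each g, select $\omega=(z_g^{j_a})_{a\le u}$ with coefficient 3/n. The resulting function lies in $\mathcal F(3,n)\subseteq\mathcal F(B,s)$. It equals 1 at $x_{a,j_a}$ and is at most 3(1/6−1/2) = −1 at the other instances. Since $\ln Q\le13\nu/n$,

$$u\ge\frac{n\ln(m/k)}{13\nu}-1.$$

*(c) The case k > 4096ν.* Let $n=\lceil24\nu\rceil$. By Hoeffding's inequality, at most a fraction $e^{-n/8}\le e^{-3\nu}$ of $\{\pm1\}^n$ has inner product above n/2 with a given word. Greedy selection yields $z^0,\dots,z^M\in\{\pm1\}^n$ with pairwise inner products at most n/2. Set

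$$D=2n\le50\nu,\qquad b=\Big\lfloor\frac k{4096\nu}\Big\rfloor,\qquad v=\Big\lfloor\frac{\ln(m/k)}{\ln Q_0}\Big\rfloor.$$

We construct u = bv sites, and may assume v ≥ 1. Since $64bD\le k\le s$, Lemma 4 uses at most m features and at most s nonzero coefficients.

Take $x_{a,j}=(a,(z^j,\mathbf 1))$ and $Y_a=(z^{j_a},-\frac34\mathbf 1)$, where $\mathbf 1\in\mathbb R^n$. Then $\langle Y_a,(z^j,\mathbf 1)\rangle/D$ equals 1/8 for $j=j_a$ and is at most −1/8 otherwise. The function f of Lemma 4 is within 1/16 of these values, so 16f has the required values. Its coefficients sum to $64\sqrt b\le\sqrt{k/\nu}\le B$.

Whichever of (b) and (c) applies gives at least $c_1(k/\nu)\ln(m/k)-B^2$ sites, for a universal $c_1>0$. Since $U_\lambda\le2B^2+(k/\nu)\ln(m/k)$, the better of this pool and (a) proves the lemma. ∎

**Lemma 6.** *Some pool of m kernels has $\Omega(U_0)$ planar sites.*

**Proof.** One kernel with mutually orthogonal planes gives $\lfloor B^2\rfloor$ sites, with $z_a=S_a/\|S_a\|$. The scalar features $(a,x)\mapsto\langle\omega_a,x\rangle$, for $\omega\in\{\pm e_1,\pm e_2\}^u$, give $u=\lfloor\log_4m\rfloor$ sites using a single feature as comparator. If $k_0<128$, the better of these two pools suffices.

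Otherwise, apply Lemma 4 with D = 2, $b=\lfloor k_0/128\rfloor$, $v=\lfloor\ln(m/k_0)/\ln Q_0\rfloor$ and $Y_a=S_a/\|S_a\|$. The limits on norm, sparsity and pool size are met. The vectors $z_a=\tilde Y_a/2$ lie within $\sqrt2/32$ of $Y_a/2$, so they satisfy both requirements. This gives $bv\ge c_2k_0\ln(m/k_0)-B^2$ sites, for a universal $c_2>0$. The better of this pool and the first one suffices. ∎

### 4.2. Lower Bound

**Theorem 3.** *There is a universal $c_0>0$ such that $V\ge L+c_0\Psi$ for all ρ ≥ 1, 1 ≤ s ≤ m, B ≥ 4 and L ≥ 0. For randomized learners, the minimax value of $\mathbb EW$ is at least $(L+c_0\Psi)/2$.*

**Proof.** Fix a deterministic learner. The adversary always announces the label opposite to the prediction, so $W=\sum_t\rho_t$.

*The needle game.* At site a, present $x_{a,1},x_{a,2},\dots$ in order, each $\lceil\rho/M\rceil$ times. Leave the site as soon as the cost incurred there reaches ρ. This takes at most $\lceil\rho\rceil\le M\lceil\rho/M\rceil$ rounds, and only the last label can be positive. Let $j_a$ be the index of the positive instance, or 0 if there is none.

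The corresponding comparator incurs loss only on the earlier, negative copies of $x_{a,j_a}$. Its loss per site is at most

$$4(\lceil\rho/M\rceil-1)\le4\rho/M,\tag{9}$$

and it is zero when M ≥ ρ.

*Padding.* Suppose that the adversary can force $W-L_\rho(f)\ge E$ with $L_\rho(f)\le L$. Append null instances while $L_\rho(f)\le L-\rho$. Each adds the same amount, at most ρ, to W and to $L_\rho(f)$. Hence $V\ge L+E-\rho$.

Two needle sites with λ = Λ give E = 2ρ at zero loss, so $V\ge L+\rho$. Averaging the two inequalities gives $V\ge L+E/2$. It remains to force E = Ω(Ψ).

*Case $L<\rho U_0$.* Let λ be the largest number in [0,Λ] with $e^\lambda L\le\rho U_\lambda$. By Lemma 5, we can play the needle game on $u=\Omega(U_\lambda)$ sites with $u\le U_\lambda$. Then W ≥ ρu, and (9) gives $L_\rho(f)\le\rho ue^{-\lambda}/2$.

If λ = Λ, then M ≥ ρ and the loss is zero. If λ < Λ, continuity gives $e^\lambda L=\rho U_\lambda$, so the loss is at most L. In both cases E = ρu/2 is forced. For $\lambda'=\max\{\lambda,\ln2\}$,

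$$\Psi\le\psi_{\lambda'}\le e^\lambda L+3\rho U_\lambda\le4\rho U_\lambda=O(E).$$

*Case $L\ge\rho U_0$.* By Lemma 6, take $u=\Omega(U_0)$ planar sites with $u\le U_0/2$. Put $\beta=L/(2u)\ge\rho$ and δ = (ρ−1)/4. We use a tilted form of the orthogonal strategy from balancing games (Spencer, 1977).

At each site, start with a vector $Z\in\mathbb R^2$ of norm δ. In each round, present a unit vector x with $\langle Z,x\rangle=-\delta$, and then add $\rho_ty_tx$ to Z. For either label, $\|Z\|^2$ increases by

$$\rho_t^2-2\rho_ty_t\delta=\rho_t(\rho+1)/2.$$

In particular, $\|Z\|\ge\delta$ persists, so a suitable x always exists. Leave the site when its cost reaches β. That cost is then at most 2β, so $W\le2u\beta=L$.

The displacement $S_a$ of Z at site a satisfies

$$\|S_a\|\ge\sqrt{\rho\beta/2}-\rho/4\ge\sqrt{\rho\beta}/4.$$

Take the comparator for these $S_a$. Since |f| ≤ 1, we have $L_\rho(f)=W-\sum_a\langle z_a,S_a\rangle\le L$. This forces

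$$E=u\sqrt{\rho\beta}/16=\Omega\big(\sqrt{\rho LU_0}\big).$$

Taking $\lambda=(\ln2)\sqrt{\rho U_0/L}$ in (4) gives $\Psi\le4\sqrt{\rho LU_0}=O(E)$.

*Randomized learners.* Let $p_t$ be the probability of predicting +1, given the examples so far and $x_t$. Apply the argument above to the deterministic learner that thresholds $p_t$ at 1/2. On the resulting fixed stream, the randomized learner errs with probability at least 1/2 in every round. ∎

The same construction determines the optimal balanced accuracy on separable streams.

**Corollary 1.** *Let α = 1/2, $2\le T_p\le T_n$ and $\rho=T_n/T_p$. Over streams with these class sizes and L = 0, the minimax value of $1-\mathit{sum}$ is $\Theta(\min\{1,U_\Lambda/T_p\})$.*

**Proof.** For L = 0 we have $\Psi=\Theta(\rho U_\Lambda)$, so Theorem 2 gives the upper bound. For the lower bound, play the needle game with λ = Λ on $u\le T_p/2$ sites, where $u=\Omega(\min\{T_p,U_\Lambda\})$. It uses at most u positives and $u\lceil\rho\rceil\le T_n$ negatives. Fill both classes with instances from the first site, labelled by the comparator. Then $1-\mathit{sum}=W/(2T_n)\ge u/(2T_p)$. ∎

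### 4.3. Results and Discussion

Theorems 1 and 3 give **V = L + Θ(Ψ)**, and L/2 + Θ(Ψ) for randomized learners. Table 1 evaluates (4) in a strongly imbalanced example.

**Table 1.** Order of the excess cost (V−L)/ρ, for B = 4, ρ = m and large m.

| Kernels combined | Comparator loss | Benchmark (3) | Optimal |
|---|---|---|---|
| 1 | L = 0 | ln m | 1 |
| 1 | L = ρ | ln m | ln m / ln ln m |
| 1 | L ≥ ρ ln m | √((L/ρ) ln m) | √((L/ρ) ln m) |
| s | L = 0 | ln m | min{s, ln m} |

**Selecting versus combining.** On separable streams with $s\le(1+\Lambda)B^2$, the optimal cost is of order

$$\rho B^2+\frac{\rho\,s\ln(em/s)}{\ln(1+\rho)}.$$

For larger s it no longer depends on s, and is of order

$$\rho B^2\ln\frac{em}{(1+\Lambda)B^2}.$$

So selecting among polynomially many (in ρ) kernels costs only a constant factor more than knowing the right one. Arbitrary combinations still cost order ρB² ln m whenever $(1+\Lambda)B^2\le\sqrt m$.

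**Sensitivity to noise.** The first two rows of Table 1 show that comparator loss worth a single missed positive can raise the optimal cost by an unbounded factor. This motivates the reduced cost ratio, which keeps the base learners' false alarms rare.

**Scope.** Optimality is in the worst case over kernel pools and streams. Data-dependent terms, such as the first term of (1), can be smaller on particular streams. The constants and the threshold B ≥ 4 have not been optimized.

## 5. Conclusion

We determined the minimax cost of online multiple kernel classification with unequal error costs. The coefficient of the comparator's loss is exact, and the excess is tight up to universal constants in all five parameters. A single algorithm attains the bound without knowing the horizon or the comparator's norm, sparsity or loss. It is efficient for kernel selection and for any fixed number of combined kernels. Whether the full rate can be attained in time polynomial in m for every s remains open.
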